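# Limit Points and Convergence Rate of the Sequential Penalized Nash Algorithm for Piecewise Quadratic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pang and Sun proved, under boundedness conditions, that every accumulation point of a sequential penalized algorithm for games with composite separable convex piecewise quadratic costs is a Nash equilibrium. We determine which equilibria are reached, and how fast. The games considered have polyhedral strategy sets and continuous, player-convex, piecewise quadratic costs. Neither separability nor monotonicity is assumed, and coupled linear constraints are allowed under a feasibility condition. When the subgames are solved with residuals tending to zero, the possible accumulation points are exactly the equilibria at which an explicit tangent game is solvable. On bounded sets, the distance to these equilibria is $O(1/\rho+\delta)$ for large penalty $\rho$ and small residual $\delta$, and the order in $\rho$ is sharp. For bounded strategy sets, the exact equilibrium sets of the subgames converge at the rate $1/\rho$, a warm-started run converges as a whole, and for almost all linear cost terms only finitely many equilibria can be reached. In a multi-region Cournot model with price caps, box constraints and differentiable strictly convex regional costs, all runs converge to the same equilibrium.

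**Key words:** Piecewise quadratic cost, Nash equilibrium, penalty method, error bound, equilibrium selection

**Mathematics Subject Classification:** 90C20, 90C33, 91A06, 91B50

## 1 Introduction

Motivated by the model of electric power markets with price caps in [9], Pang and Sun [16] studied Nash games whose costs are sums of univariate convex piecewise quadratic functions of affine expressions. They introduced auxiliary variables for these expressions and penalized the resulting coupled constraints. Their main theorem says that the accumulation points of the equilibria of the penalized subgames are equilibria of the original game. It assumes that the strategy sets are bounded and that the outermost quadratic pieces are bounded below. It gives no rate, and it does not say which equilibria are obtained. The latter question matters because a kink shared by several players readily produces a continuum of equilibria.

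Penalty methods for generalized Nash games have since been studied at length. Kanzow and Steck [13] analyze an inexact augmented Lagrangian method that includes the quadratic penalty method. They show that feasible limit points satisfy the Karush-Kuhn-Tucker conditions under a constraint qualification that linear constraints always meet. Bueno, Haeser and Rojas [3] show that the Karush-Kuhn-Tucker residual cannot always be made small near an equilibrium. Nonsmooth exact penalties are treated in [1, 5], and limits of penalized equilibria are proposed as a solution concept in [17]. Global rates are available under monotonicity, for quadratic penalties in [12] and for proximal methods on linear-quadratic games in [2]. Piecewise quadratic games, however, are generally not monotone [9]. In another direction, [7] places the computation of some exact equilibrium in the class PPAD for concave games with piecewise linear supergradients. To our knowledge, neither a description of the limit set nor a rate has been available for the penalized algorithm on general piecewise quadratic games.

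This paper provides both. We call a feasible point *balanced* if the game formed by the directional derivatives of the costs at that point, penalized with parameter one, has an equilibrium. Under a feasibility condition that is vacuous in the setting of [16], Theorem 1 shows that the balanced points are equilibria and are exactly the possible limits of the inexact algorithm. It also gives a Lipschitzian error bound to them on bounded sets. For bounded strategy sets, Theorem 2 treats exact subgame solutions and shows that the balanced points are generically finite in number. Penalization was proposed in [16] partly to avoid the common multiplier restriction of [9]. It turns out to impose a restriction of its own: all multipliers are generated by one common direction. In a class of models with price caps this singles out one equilibrium (Theorem 3). Our constants depend on the game, and we make no claim about the cost of solving a subgame.

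Several ideas are borrowed. Selecting from a continuum of equilibria by smoothing goes back to Nash [14]. We use the rational parametrization of bases from asymptotic linear programming [11], Robinson's way [18] of applying Hoffman's bound [10] to unions of polyhedra, and a degree argument in the tradition of oddness theorems [6, 8]. Section 2 studies a single parametric program, Section 3 the game, and Section 4 price caps.

## 2 Parametric Piecewise Quadratic Programs

Norms are Euclidean and $d_H$ is the Hausdorff distance. For a polyhedron $S$, we write $\Pi_S$, $T_S$ and $N_S$ for the projector, the tangent cone and the normal cone. Near $x\in S$, the set $S$ coincides with $x+T_S(x)$. Thus

$$N_S(x')=N_{T_S(x)}(x'-x)\subseteq N_S(x)\quad\text{for all } x'\in S \text{ near } x. \tag{1}$$

Let $C$ and $Y$ be nonempty polyhedra. We call $p:C\times Y\to\Re$ *admissible* if

- $C\times Y$ is the union of finitely many closed polyhedra $\Lambda_j$, on each of which $p$ equals a polynomial $q_j$ of degree at most two, and
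- $p(\cdot,y)$ is convex for every $y\in Y$.

Such a function is continuous. We denote by $\partial p(t,y)$ the subdifferential in $t$, with $p$ taken to be $+\infty$ for $t\notin C$.

Let $z\in C\times Y$. Points near $z$ lie only in pieces that contain $z$, so the cones $T_{\Lambda_j}(z)$ of those pieces cover $T_{C\times Y}(z)$. On $T_{\Lambda_j}(z)$ the directional derivative is $p'(z;w)=\nabla q_j(z)^Tw$. Hence $p'(z;\cdot)$ is continuous and

$$p(z+\varepsilon w)=p(z)+\varepsilon\,p'(z;w)+O(\varepsilon^2)\quad\text{as }\varepsilon\downarrow0, \tag{2}$$

uniformly for $w$ in bounded subsets of $T_{C\times Y}(z)$. As a limit of convex functions, $p'(z;(u,v))$ is convex in $u$.

The first result is a parametric version of a familiar property of convex piecewise quadratic functions [19].

**Proposition 1** If $p$ is admissible, then $\{(t,y,\eta):\eta\in\partial p(t,y)\}$ is a finite union of polyhedra.

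**Proof.** We have $\eta\in\partial p(t,y)$ if and only if $\eta^Tu\le p'((t,y);(u,0))$ for all $u\in T_C(t)$. Describe each $\Lambda_j$ by linear inequalities. Let $K_j(t,y)$ be the cone generated by the $t$-parts of the outer normals of those that are active at $(t,y)$. By Farkas' lemma, the condition becomes

$$\eta-\nabla_tq_j(t,y)\in K_j(t,y)\quad\text{for every } j \text{ with } (t,y)\in\Lambda_j .$$

Partition $C\times Y$ according to which of all these inequalities are strict, active or violated. On each cell, the relevant indices and the cones $K_j$ are constant. The graph is therefore a finite union of sets defined by weak and strict linear inequalities. It is closed, by the subgradient inequality and the continuity of $p$. So it is the union of the closures of these sets, which are polyhedra. □

For $\varepsilon>0$, $y\in Y$ and any vector $s$, let

$$t_\varepsilon(s,y)\equiv\arg\min_{t\in C}\Big\{p(t,y)+\frac1{2\varepsilon}\|s-t\|^2\Big\},\qquad \eta_\varepsilon(s,y)\equiv\frac{s-t_\varepsilon(s,y)}{\varepsilon}.$$

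This pair is the unique solution $(t,\eta)$ of

$$\eta\in\partial p(t,y),\qquad s-t=\varepsilon\eta. \tag{3}$$

We apply the same construction, with $\varepsilon=1$, to the directional derivative. For $z=(s,y)\in C\times Y$, $v\in T_Y(y)$ and any vector $a$, let

$$\dot\eta(z;a,v)\equiv a-\arg\min_{u\in T_C(s)}\Big\{p'(z;(u,v))+\tfrac12\|a-u\|^2\Big\}.$$

**Proposition 2** Let $p$ be admissible.

(a) The maps $t_\varepsilon$ and $\eta_\varepsilon$ are continuous. For every bounded set of pairs $(s,y)$ there is $M$ such that $\|t_\varepsilon(s,y)-\Pi_C(s)\|\le M\varepsilon$ on that set for all $\varepsilon>0$.

(b) Let $z=(s,y)\in C\times Y$, $\varepsilon_\ell\to0^+$ and $(a_\ell,v_\ell)\to(a,v)$, with $y+\varepsilon_\ell v_\ell\in Y$. Then

$$\eta_{\varepsilon_\ell}(s+\varepsilon_\ell a_\ell,\;y+\varepsilon_\ell v_\ell)\to\dot\eta(z;a,v).$$

In particular, $\dot\eta(z;a,v)\in\partial p(z)$ for all $a$ and all $v\in T_Y(y)$.

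**Proof.** (a) Write $t=t_\varepsilon(s,y)$ and $\hat t=\Pi_C(s)$. Let $M/2$ bound all the norms $\|\nabla q_j(\hat t,y)\|$ as $(s,y)$ ranges over the given set. Convexity and the projection inequality give

$$p(t,y)\ge p(\hat t,y)-\tfrac M2\|t-\hat t\|,\qquad \|s-t\|^2\ge\|s-\hat t\|^2+\|t-\hat t\|^2 .$$

Comparing the objective values at $t$ and $\hat t$ yields $\|t-\hat t\|^2\le M\varepsilon\|t-\hat t\|$, which is the bound. Continuity follows because the solution of (3) is unique and locally bounded, and the graph of $\partial p$ is closed.

(b) Write the $\ell$-th minimizer as $s+\varepsilon_\ell u_\ell$, so that the multiplier is $a_\ell-u_\ell$. Then $u_\ell\in T_C(s)$. By (a) and the nonexpansiveness of $\Pi_C$, we have $\|u_\ell\|\le M+\|a_\ell\|$. For any $u\in T_C(s)$, the point $s+\varepsilon_\ell u$ lies in $C$ for large $\ell$. Comparing objective values and using (2), we get

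$$p'(z;(u_\ell,v_\ell))+\tfrac12\|a_\ell-u_\ell\|^2\le p'(z;(u,v_\ell))+\tfrac12\|a_\ell-u\|^2+O(\varepsilon_\ell).$$

So every accumulation point of $\{u_\ell\}$ is the unique minimizer in the definition of $\dot\eta(z;a,v)$. The last assertion follows by taking $(a_\ell,v_\ell)=(a,v)$ and passing to the limit in (3). □

For a scalar variable $t$ and $C=\Re$, the multiplier $\dot\eta$ is often explicit. Suppose that

$$p'(z;(u,v))=\max\{l\,(u+\beta^Tv),\;r\,(u+\beta^Tv)\}+\psi(v)$$

for some $l\le r$, a vector $\beta$ and a function $\psi$. The maximum is the support function of $[l,r]$ evaluated at $u+\beta^Tv$. Moreau's decomposition then gives

$$\dot\eta(z;a,v)=\Pi_{[l,r]}(a+\beta^Tv). \tag{4}$$

In (3) the parameter $\varepsilon$ enters the coefficient matrix, so Hoffman's bound does not directly control the solutions as $\varepsilon$ varies. We use the following fact, in the spirit of [11]. A *rational curve* is a vector of rational functions of $\varepsilon$ with no pole on the interval considered.

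**Proposition 3** Let $Z(\varepsilon)=\{z:(G_0+\varepsilon G_1)z\le b\}$ be bounded for each $\varepsilon>0$. Let $L$ be a linear map such that $\bigcup_{\varepsilon>0}LZ(\varepsilon)$ is bounded. Then there are $\bar\varepsilon>0$ and finitely many (possibly no) rational curves $v_j$ on $[0,\bar\varepsilon]$ such that

$$P(\varepsilon)\equiv\operatorname{conv}\{v_j(\varepsilon)\}$$

equals $LZ(\varepsilon)$ for $0<\varepsilon\le\bar\varepsilon$. Unless it is identically empty, $P$ is Lipschitz continuous on $[0,\bar\varepsilon]$ for $d_H$, and each point of $P(0)$ is the value at $0$ of a rational curve $v(\varepsilon)\in P(\varepsilon)$.

**Proof.** Each square subsystem in all the variables whose determinant is not identically zero has a solution that is rational in $\varepsilon$. So are the slacks of that solution in the other inequalities. Choose $\bar\varepsilon$ so that each of these finitely many determinants and slacks has constant sign on $(0,\bar\varepsilon]$. The feasible bases are then the same throughout this interval, and the polytope $Z(\varepsilon)$ is the convex hull of their solutions. Let $v_j$ be the images of these solutions under $L$. They are bounded, so they have no pole at $0$ and are Lipschitz continuous on $[0,\bar\varepsilon]$. The remaining assertions follow by taking convex combinations with fixed coefficients. □

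## 3 The Penalized Nash Problem

Player $\nu=1,\dots,N$ chooses $x^\nu$ in a nonempty polyhedron $X^\nu$. Let $X\equiv\prod_\nu X^\nu\subseteq\Re^n$. Given the rivals' strategies $x^{-\nu}\in X^{-\nu}$, the player's problem is

$$\begin{array}{ll}\text{minimize}&(c^\nu)^Tx^\nu+p^\nu(s^\nu(x),x^{-\nu})\\ \text{subject to}&x^\nu\in X^\nu,\quad s^\nu(x)\equiv A^\nu x+f^\nu\in C^\nu,\end{array} \tag{5}$$

where $C^\nu$ is a nonempty polyhedron and $p^\nu$ is admissible on $C^\nu\times X^{-\nu}$. A point $x\in X$ is *feasible* if $s^\nu(x)\in C^\nu$ for all $\nu$.

The game in [16] is the case where $c=0$, each $C^\nu$ is the whole space, and $p^\nu(t,x^{-\nu})=\sum_ip_i^\nu(t_i,x^{-\nu})$, with breakpoints that do not depend on $x^{-\nu}$. To cover coupled constraints as well, we use a condition on the feasibility game introduced in [13]:

**(F)** Every equilibrium of the game in which player $\nu$ minimizes $\frac12\operatorname{dist}(s^\nu(x),C^\nu)^2$ over $x^\nu\in X^\nu$ is feasible.

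This is vacuous in the setting of [16]. It holds whenever each player has a feasible reply to every $x^{-\nu}\in X^{-\nu}$. It also holds for consistent shared constraints, that is, when all the distance functions coincide and vanish somewhere on $X$. In that case an equilibrium of the feasibility game minimizes a single differentiable convex function over $X$.

For a penalty parameter $\rho=1/\varepsilon$, player $\nu$'s problem in the *penalized subgame* is

$$\begin{array}{ll}\text{minimize}&(c^\nu)^Tx^\nu+p^\nu(t^\nu,x^{-\nu})+\dfrac\rho2\,\|s^\nu(x)-t^\nu\|^2\\ \text{subject to}&x^\nu\in X^\nu,\quad t^\nu\in C^\nu .\end{array} \tag{6}$$

In [16], each $t^\nu_i$ is split into one summand per quadratic piece. By Proposition 1 of that paper, minimizing over the splittings of a fixed $t_i^\nu$ returns $p_i^\nu(t_i^\nu,x^{-\nu})$. Thus the subgame (15) of [16] has the same equilibrium strategies $x$ as (6).

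Let $t_\varepsilon(x)$ and $\eta_\varepsilon(x)$ collect the vectors of Section 2 for the functions $p^\nu$ at the points $z^\nu\equiv(s^\nu(x),x^{-\nu})$. Let $A^{\nu,\nu}$ be the block of columns of $A^\nu$ that multiplies $x^\nu$, and put $B\eta\equiv((A^{\nu,\nu})^T\eta^\nu)_{\nu=1}^N$. By convexity, the set $E_\varepsilon(c)$ of equilibrium strategies of (6) consists of the solutions $x\in X$ of

$$0\in c+B\eta_\varepsilon(x)+N_X(x). \tag{7}$$

The points that satisfy (7) with a residual of norm at most $\delta$ form the set

$$E_{\varepsilon,\delta}(c)\equiv\bigcup_{\|c'-c\|\le\delta}E_\varepsilon(c').$$

A *run* of the algorithm is a sequence $x^\ell\in E_{1/\rho_\ell,\delta_\ell}(c)$ with $\rho_\ell\to\infty$ and $\delta_\ell\to0$. It is *exact* if all $\delta_\ell$ are zero, as in [16].

At a feasible point $x$, define the *tangent game* by the problems

$$\begin{array}{ll}\text{minimize}&(c^\nu)^Td^\nu+(p^\nu)'(z^\nu;(u^\nu,d^{-\nu}))+\tfrac12\|A^\nu d-u^\nu\|^2\\ \text{subject to}&d^\nu\in T_{X^\nu}(x^\nu),\quad u^\nu\in T_{C^\nu}(s^\nu(x)).\end{array}$$

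We call $x$ *balanced* if this game has an equilibrium, and write $R(c)$ for the set of balanced points. Put $\dot\eta(x;d)\equiv(\dot\eta^\nu(z^\nu;A^\nu d,d^{-\nu}))_{\nu=1}^N$. Then a feasible $x$ is balanced if and only if

$$0\in c+B\dot\eta(x;d)+N_{T_X(x)}(d)\quad\text{for some } d\in T_X(x). \tag{8}$$

Like the algorithm itself, $R(c)$ depends on the representation (5) of the costs.

In the setting of [16], condition (8) is simple. The pieces of $p_i^\nu$ are products of an interval with $X^{-\nu}$, so its derivative along $(u,v)$ is the sum of those along $(u,0)$ and $(0,v)$. Thus (4) applies with $\beta=0$, and

$$\dot\eta_i^\nu(x;d)=\Pi_{[l_i^\nu,\,r_i^\nu]}\big((A^\nu d)_i\big), \tag{9}$$

where $l_i^\nu$ and $r_i^\nu$ are the left and right derivatives of $p_i^\nu(\cdot,x^{-\nu})$ at $s_i^\nu(x)$. At a general equilibrium, each player may choose multipliers freely from these intervals. At a balanced one, they all come from one direction $d$.

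To analyze (7), we let $c$ vary. Define

$$\Gamma_\varepsilon\equiv\{(x,c):x\in E_\varepsilon(c)\}\quad(\varepsilon>0),\qquad\Gamma_0\equiv\{(x,c):x\in R(c)\}.$$

The tuples $(x,c,t,\eta)$ satisfying

$$x\in X,\qquad 0\in c+B\eta+N_X(x),\qquad\eta^\nu\in\partial p^\nu(t^\nu,x^{-\nu})\quad\forall\nu \tag{10}$$

form a finite union of polyhedra $Q_k$. This follows from Proposition 1, which also covers $N_X$ as the subdifferential of the zero function on $X$. The $Q_k$ do not depend on $\varepsilon$. By (3), adding the equation $s(x)-t=\varepsilon\eta$ to (10) gives (7). Adding $s(x)=t$ instead gives sufficient optimality conditions for all the problems (5).

The next result identifies the limit of the graphs $\Gamma_\varepsilon$. An arbitrary run may approach its limit much more slowly than $\varepsilon$, in which case it yields no direction $d$. The proof replaces it by a rational curve with the same limit.

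**Proposition 4** Assume (F), and let $\Omega\subset\Re^n\times\Re^n$ be a compact box. There are $\bar\varepsilon>0$ and finitely many families $P_k(\varepsilon)$ as in Proposition 3 such that $\Gamma_\varepsilon\cap\Omega=\bigcup_kP_k(\varepsilon)$ for $0<\varepsilon\le\bar\varepsilon$, and

$$\Gamma_0\cap\operatorname{int}\Omega\;\subseteq\;\bigcup_kP_k(0)\;\subseteq\;\Gamma_0. \tag{11}$$

**Proof.** Let $Z_k(\varepsilon)$ be the set of $(x,c,t,\eta)\in Q_k$ with $(x,c)\in\Omega$ and $s(x)-t=\varepsilon\eta$. It is bounded, because on it $(t,\eta)=(t_\varepsilon(x),\eta_\varepsilon(x))$ is a continuous function of $x$. Proposition 3, applied to the projection onto $(x,c)$, gives the families $P_k$.

Let $(x,c)\in\Gamma_0\cap\operatorname{int}\Omega$, and take $d$ as in (8). For small $\varepsilon$, put

$$x_\varepsilon\equiv x+\varepsilon d\in X,\qquad c_\varepsilon\equiv c+B\big(\dot\eta(x;d)-\eta_\varepsilon(x_\varepsilon)\big).$$

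By (1), $N_X(x_\varepsilon)=N_{T_X(x)}(d)$, so $(x_\varepsilon,c_\varepsilon)\in\Gamma_\varepsilon$. By Proposition 2(b), $(x_\varepsilon,c_\varepsilon)\to(x,c)$. These points eventually lie in $\Omega$, and the continuity of the $P_k$ gives $(x,c)\in\bigcup_kP_k(0)$.

Conversely, let $(x,c)\in P_k(0)$. Take a rational curve $(x_\varepsilon,c_\varepsilon)\in P_k(\varepsilon)$ with value $(x,c)$ at $0$. It is differentiable at $0$, so $d_\varepsilon\equiv(x_\varepsilon-x)/\varepsilon$ converges to some $d\in T_X(x)$. For $\varepsilon>0$ we have

$$0\in c_\varepsilon+B\eta_\varepsilon(x_\varepsilon)+N_X(x_\varepsilon). \tag{12}$$

By Proposition 2(a),

$$\varepsilon\eta^\nu_\varepsilon(x_\varepsilon)\to e^\nu\equiv s^\nu(x)-\Pi_{C^\nu}(s^\nu(x)).$$

Multiplying (12) by $\varepsilon$ and passing to the limit gives $0\in Be+N_X(x)$. This is the equilibrium condition of the feasibility game, so $x$ is feasible by (F). Proposition 2(b) now applies and gives $\eta_\varepsilon(x_\varepsilon)\to\dot\eta(x;d)$. By (1), $N_X(x_\varepsilon)=N_{T_X(x)}(d_\varepsilon)$ for small $\varepsilon$. Passing to the limit in (12) yields (8). □

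We can now prove the main result.

**Theorem 1** Assume (F) and fix $c$.

(a) Every point of $R(c)$ is an equilibrium of the game (5).

(b) For every bounded $W\subseteq X$ there are $\kappa,\gamma>0$ such that, for $\varepsilon>0$ and $\delta\ge0$ with $\varepsilon+\delta\le\gamma$,

$$\operatorname{dist}(x,R(c))\le\kappa(\varepsilon+\delta)\qquad\forall x\in E_{\varepsilon,\delta}(c)\cap W, \tag{13}$$

$$\operatorname{dist}(x,E_{\varepsilon,\kappa\varepsilon}(c))\le\kappa\varepsilon\qquad\forall x\in R(c)\cap W. \tag{14}$$

(c) A point is an accumulation point of some run if and only if it belongs to $R(c)$. For any prescribed $\rho_\ell\to\infty$, each point of $R(c)$ is the limit of a run with $\delta_\ell=O(1/\rho_\ell)$.

(d) If $X$ is bounded, then $E_\varepsilon(c)\ne\emptyset$ for every $\varepsilon>0$, and $R(c)$ is a nonempty finite union of polytopes.

**Proof.** (a) By (8), (1) and Proposition 2(b), the tuple $(x,c,s(x),\dot\eta(x;d))$ satisfies (10).

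(b) Apply Proposition 4 to a box whose interior contains $W\times\{c':\|c'-c\|\le1\}$. Discard the empty families, and let $\lambda$ be a common Lipschitz constant of the others. The slices $R_k\equiv\{x:(x,c)\in P_k(0)\}$ lie in $R(c)$ by (11).

If $R_k$ is nonempty, Hoffman's bound gives a constant $h$, which we take common to all such $k$, with

$$\operatorname{dist}(x_0,R_k)\le h\|c_0-c\|\qquad\forall(x_0,c_0)\in P_k(0).$$

If $R_k$ is empty, compactness gives $\|c_0-c\|\ge\sigma$ on $P_k(0)$, again with a common $\sigma>0$. Choose $0<\gamma\le\min(1,\bar\varepsilon)$ with $(\lambda+1)\gamma<\sigma$.

Let $x\in E_{\varepsilon,\delta}(c)\cap W$. Then $(x,c')\in P_k(\varepsilon)$ for some $k$ and some $c'$ with $\|c'-c\|\le\delta$. There is a point $(x_0,c_0)\in P_k(0)$ within $\lambda\varepsilon$ of $(x,c')$. Since $\|c_0-c\|\le\lambda\varepsilon+\delta<\sigma$, the slice $R_k$ is nonempty, and

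$$\operatorname{dist}(x,R(c))\le\lambda\varepsilon+h(\lambda\varepsilon+\delta).$$

Next let $x\in R(c)\cap W$. By (11), $(x,c)$ lies in some $P_k(0)$, and hence within $\lambda\varepsilon$ of $\Gamma_\varepsilon$. Thus (13) and (14) hold with $\kappa=(\lambda+1)(h+1)$.

(c) By (11), $R(c)$ coincides near any point with a finite union of polytopes, so it is closed. The assertions now follow from (13) and (14).

(d) The continuous map $x\mapsto\Pi_X(x-c-B\eta_\varepsilon(x))$ has a fixed point in $X$ by Brouwer's theorem, and this point solves (7). With $W=X$ in the proof of (b), we have $R(c)=\bigcup_kR_k$, which is nonempty by (13). □

Theorem 1 contains Theorem 1 of [16], and it shows that the conditions (17) and (18) of that paper can be dropped. It also allows the algorithm to stop with an exact equilibrium after solving one linear system. This is a rounding argument of the kind used in [4].

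**Corollary 1** Assume (F), fix $c$, and let $W\subseteq X$ be bounded. There is $\gamma'>0$ with the following property. Let $x\in E_\varepsilon(c')\cap W$ with $\varepsilon+\|c'-c\|\le\gamma'$, and let $Q_k$ contain $(x,c',t_\varepsilon(x),\eta_\varepsilon(x))$. Then the linear inequality system $(\hat x,c,s(\hat x),\hat\eta)\in Q_k$ has a solution $(\hat x,\hat\eta)$, and every such $\hat x$ is an equilibrium of (5).

**Proof.** Balanced points are feasible. Hence (13) and Proposition 2(a) give $\|s(x)-t_\varepsilon(x)\|=O(\varepsilon+\|c'-c\|)$. The images of the $Q_k$ under $(x,c',t,\eta)\mapsto(c'-c,\,s(x)-t)$ are finitely many polyhedra. Those that miss the origin are at a positive distance from it. For small $\gamma'$, the image of the given $Q_k$ must therefore contain the origin. Any solution satisfies (10) with $t=s(\hat x)$, so it gives an equilibrium. □

We turn to exact runs. For fixed $c$, the set $E_\varepsilon(c)$ is the union of the polyhedra

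$$E^k_\varepsilon\equiv\{x:\ (x,c,t,\eta)\in Q_k\text{ and } s(x)-t=\varepsilon\eta\text{ for some }(t,\eta)\}.$$

An arbitrary run may jump between them, so convergence of the whole sequence needs a selection rule. Let $\rho_\ell$ increase to infinity, and keep with each $x^\ell$ an index $k$ such that $x^\ell\in E^k_{1/\rho_\ell}$. A *warm-started run* proceeds as follows.

- If $E^k_{1/\rho_{\ell+1}}\neq\emptyset$, it keeps $k$ and projects $x^\ell$ onto this set. This is a convex quadratic program.
- Otherwise, it takes any equilibrium of the next subgame and any index for it.

**Theorem 2** Assume (F) and let $X$ be bounded.

(a) For every $c$, there are $\kappa,\bar\varepsilon>0$ and a nonempty finite union of polytopes $E_0(c)\subseteq R(c)$ such that

$$d_H(E_\varepsilon(c),E_{\varepsilon'}(c))\le\kappa|\varepsilon-\varepsilon'|\qquad\forall\varepsilon,\varepsilon'\in[0,\bar\varepsilon].$$

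(b) Every warm-started run converges to some $x^*\in E_0(c)$. Once $\rho_\ell\ge1/\bar\varepsilon$, all its steps are projections and $\|x^\ell-x^*\|\le\kappa/\rho_\ell$.

(c) For every bounded $V\subset\Re^n$ there is a finite union $H$ of hyperplanes with the following property. For each $c\in V\setminus H$ there is an odd number of rational curves $\xi_1,\dots,\xi_m$, with pairwise distinct values for small $\varepsilon>0$, such that

$$E_\varepsilon(c)=\{\xi_1(\varepsilon),\dots,\xi_m(\varepsilon)\}\ \text{ for small }\varepsilon>0,\qquad R(c)=E_0(c)=\{\xi_1(0),\dots,\xi_m(0)\}.$$

**Proof.** (a) Proposition 3 applies to each family $E^k_\varepsilon$, as in the proof of Proposition 4. Take a common $\bar\varepsilon$ and a common Lipschitz constant $\kappa$, and put $E_0(c)\equiv\bigcup_kE_0^k$. This set is nonempty by Theorem 1(d) and lies in $R(c)$ by Theorem 1(c).

(b) If $E^k_\varepsilon$ is nonempty for one $\varepsilon\in(0,\bar\varepsilon]$, it is nonempty for all. So once $\rho_\ell\ge1/\bar\varepsilon$, the index stays fixed and

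$$\|x^{\ell+1}-x^\ell\|\le\kappa\,(1/\rho_\ell-1/\rho_{\ell+1}).$$

Summing these inequalities proves the claim.

(c) For $\varepsilon>0$, consider the normal map

$$\Phi_\varepsilon(w)\equiv B\eta_\varepsilon(\Pi_X(w))+w-\Pi_X(w).$$

The map $w\mapsto(\Pi_X(w),-\Phi_\varepsilon(w))$ is a homeomorphism of $\Re^n$ onto $\Gamma_\varepsilon$, with inverse $\Psi_\varepsilon(x,c)\equiv x-c-B\eta_\varepsilon(x)$. By invariance of domain, every convex subset of $\Gamma_\varepsilon$ has dimension at most $n$.

Apply Proposition 4 to a box whose interior contains $X\times V$. Let $\operatorname{pr}(x,c)\equiv c$. Choose $H$ to contain the boundaries in $\Re^n$ of all the polytopes $\operatorname{pr}P_k(0)$, and fix $c\in V\setminus H$. If $c\notin\operatorname{pr}P_k(0)$, then $c\notin\operatorname{pr}P_k(\varepsilon)$ for small $\varepsilon$, and we discard $k$.

For each remaining $k$, the point $c$ is interior to $\operatorname{pr}P_k(0)$. Choose rational curves $w_0(\varepsilon),\dots,w_n(\varepsilon)\in P_k(\varepsilon)$ whose projections at $\varepsilon=0$ are the vertices of a simplex with $c$ in its interior. This remains true for small $\varepsilon\ge0$. The affine hull of the $w_i(\varepsilon)$ is then the graph of an affine map $c'\mapsto\xi_k(\varepsilon,c')$, whose coefficients are rational in $\varepsilon$ with no pole at $0$. By the dimension bound, $P_k(\varepsilon)$ lies in this graph for small $\varepsilon>0$. By continuity, the same holds at $\varepsilon=0$. With (11), this gives

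$$E_\varepsilon(c)=\{\xi_k(\varepsilon,c)\}_k,\qquad R(c)=\{\xi_k(0,c)\}_k=E_0(c).$$

Two rational curves are either identical or distinct for all small $\varepsilon>0$. Removing repetitions leaves $m$ curves.

It remains to show that $m$ is odd. Fix a small $\varepsilon>0$. For each remaining $k$, the map $\omega_k(c')\equiv\Psi_\varepsilon(\xi_k(\varepsilon,c'),c')$ is continuous on the interior of the simplex and satisfies $\Phi_\varepsilon(\omega_k(c'))=-c'$. It is therefore injective, and its image is open by invariance of domain. Hence $\Phi_\varepsilon$ is a local homeomorphism at each of the $m$ solutions of $\Phi_\varepsilon(w)=-c$, and each solution has index $\pm1$. Since $\Phi_\varepsilon$ differs from the identity by a bounded map, these indices sum to $1$. □

Three examples show that these statements cannot be strengthened in the obvious ways. Each has two players with scalar strategies and no coupled constraints.

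**Example 1** (The rate is sharp, and equilibria can be missed.) Let $X=[0,1]^2$, and let player $\nu$'s cost be

$$\tfrac12(x^\nu-1)^2+|x^1+x^2-1|,\qquad s^\nu(x)=(x^\nu-1,\;x^1+x^2-1).$$

This game satisfies all the assumptions of [16]. Its equilibria form the segment $x^1+x^2=1$. By (9), both players use the same multiplier for the kink at a balanced point, which forces $R(0)=\{(\frac12,\frac12)\}$. The subgame has the equilibrium $x^1=x^2=(1+2\varepsilon)/(2+3\varepsilon)$. Its distance to the whole segment is $\varepsilon/(\sqrt2(2+3\varepsilon))$.

**Example 2** (Exact runs can miss balanced points for exceptional $c$.) Let $X=[0,1]^2$, $s^1(x)=x^1-x^2=-s^2(x)$, $p^1(t)=\frac12t^2$, $p^2(t)=\frac12t^2+t$ and $c=(0,-1)$. The equilibria form the diagonal, and all are balanced, with $d=0$. In the subgame, player 1 chooses $x^1=x^2$, and player 2's marginal cost there is $1/(1+\varepsilon)-1<0$. Hence $E_\varepsilon(c)=E_0(c)=\{(1,1)\}$.

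**Example 3** (Balanced points need not exist when $X$ is unbounded.) Let $X=\Re^2$, take $s^1$ and $s^2$ as in Example 2, and let $p^1(t)=p^2(t)=|t|$ and $c=(\frac12,\frac12)$. The equilibria again form the diagonal. But (8) and (9) require $d^1-d^2=d^2-d^1=-\frac12$. So $R(c)=\emptyset$, and no run has an accumulation point.

## 4 The Cournot Model with Price Caps

We end with a model of the type that motivated [9, 16]. Firm $\nu$ sells $x_i^\nu\in[0,\bar x_i^\nu]$ in each of finitely many regions $i$, where $\bar x_i^\nu<\infty$. It minimizes

$$\sum_i\big[g_i^\nu(x_i^\nu)-x_i^\nu\,\pi_i(S_i)\big]+h^\nu\Big(\sum_ix_i^\nu\Big),\qquad S_i\equiv\sum_\nu x_i^\nu. \tag{15}$$

Each price $\pi_i:\Re\to\Re$ is concave, nonincreasing and piecewise linear. The functions $g_i^\nu,h^\nu:\Re\to\Re$ are convex, differentiable and piecewise quadratic, and the $g_i^\nu$ are strictly convex.

Equilibria need not be unique. Take two firms with unit capacities, one region, $\pi(S)=\min(1,3-2S)$, $g^\nu(t)=\frac12t^2$ and $h^\nu=0$. Then $(\alpha,1-\alpha)$ is an equilibrium for every $\alpha\in[\frac13,\frac23]$.

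To write (15) in the form (5), we take $c=0$, let each $C^\nu$ be the whole space, and give each term its own scalar argument. The revenue term has the argument $t=x_i^\nu$ and the function

$$p_i^\nu(t,x^{-\nu})\equiv-t\,\pi_i\Big(\max(t,0)+\sum_{\nu'\ne\nu}x_i^{\nu'}\Big).$$

This function is continuous and piecewise quadratic, and its right derivative in $t$ is nondecreasing. So it is admissible, although its breakpoints move with the rivals' sales.

**Theorem 3** Under the assumptions of this section, the game (15) has exactly one balanced equilibrium $x^*$. Every run converges to it, with $\|x^\ell-x^*\|=O(1/\rho_\ell+\delta_\ell)$.

**Proof.** By Theorem 1, it suffices to prove that there is at most one balanced point. We adapt the comparison argument of Orda, Rom and Shimkin [15] for parallel links, using the common direction $d$ to break ties at the kinks.

For $\xi\ge0$, let $\phi_i(\xi,S,D)$ be the projection of $D$ onto the interval

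$$\big[-\pi_i(S)-\xi\,\pi_i'(S-),\;-\pi_i(S)-\xi\,\pi_i'(S+)\big].$$

Both endpoints are nondecreasing in $\xi$. If $S<\tilde S$, the right endpoint at $S$ is at most the left endpoint at $\tilde S$. So $\phi_i$ is nondecreasing in $\xi$, and nondecreasing in $(S,D)$ for the lexicographic order $\succeq$.

The directional derivative of $p_i^\nu$ at $(x_i^\nu,x^{-\nu})$ along $(u,v)$ is

$$-\pi_i(S_i)\,u-x_i^\nu\,\pi_i'\Big(S_i;\;u+\sum_{\nu'\ne\nu}v_i^{\nu'}\Big).$$

By (4), the multiplier of this term in (8) is $\phi_i(x_i^\nu,\sigma_i)$, where $\sigma_i\equiv(S_i,\sum_\nu d_i^\nu)$. At a balanced point $x$, put

$$\lambda^\nu\equiv(h^\nu)'\Big(\sum_ix_i^\nu\Big),\qquad m_i^\nu\equiv(g_i^\nu)'(x_i^\nu)+\phi_i(x_i^\nu,\sigma_i)+\lambda^\nu.$$

By (8), $m_i^\nu\le0$ if $x_i^\nu>0$, and $m_i^\nu\ge0$ if $x_i^\nu<\bar x_i^\nu$.

Let $\tilde x$ be another balanced point, and mark its quantities by tildes. We claim that

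$$\sigma_i\succeq\tilde\sigma_i\ \text{ and }\ \lambda^\nu\ge\tilde\lambda^\nu\quad\Longrightarrow\quad x_i^\nu\le\tilde x_i^\nu. \tag{16}$$

Otherwise, the monotonicity of $\phi_i$ and the strict convexity of $g_i^\nu$ would give $0\ge m_i^\nu>\tilde m_i^\nu\ge0$.

Let $I\equiv\{i:\sigma_i\succeq\tilde\sigma_i\}$ and $\Delta^\nu\equiv\sum_{i\in I}(x_i^\nu-\tilde x_i^\nu)$. There are two cases.

- If $\lambda^\nu\ge\tilde\lambda^\nu$, every term of $\Delta^\nu$ is nonpositive by (16).
- If $\lambda^\nu<\tilde\lambda^\nu$, then $\sum_ix_i^\nu<\sum_i\tilde x_i^\nu$. Also, (16) with the two points exchanged gives $x_i^\nu\ge\tilde x_i^\nu$ for $i\notin I$. Hence $\Delta^\nu<0$.

On the other hand, $\sum_\nu\Delta^\nu=\sum_{i\in I}(S_i-\tilde S_i)\ge0$. So the second case does not occur, and $x_i^\nu=\tilde x_i^\nu$ for all $\nu$ and all $i\in I$. Exchanging the two points gives the same equality whenever $\tilde\sigma_i\succeq\sigma_i$. Therefore $x=\tilde x$. □
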